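# Exact Worst-Case Tracking Error of Neural Backstepping Control for Known Lagrangian Systems Under Bounded Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract**—The neural backstepping controller of Qian, Xu, Ren and Wang stabilizes a fully actuated Lagrangian system for all network weights. In this paper, we determine its best possible ultimate error bound. The model is known, the inertia lies between $a_1I$ and $a_2I$ with $0<a_1<a_2$, the disturbance has norm at most $\sqrt d$, and no limit is prescribed on the speed or acceleration of the reference. We construct a number $\gamma$ from three scalar linear differential equations. If the learned potential is $\alpha$-strongly convex and the damping is at least $\delta I$, the ultimate error is at most $\gamma\sqrt d/\alpha$. Conversely, in each dimension $n\ge2$, there is one plant on which every controller of this form with gains at most $\alpha$ and $\delta$ has worst-case error at least $\gamma\sqrt d/\alpha$. The bound is therefore exact, and within these gain limits no training improves on linear gains in the worst case over plants. Up to a factor of four, $\gamma$ equals $\delta^{-1}\sqrt{(\delta+\alpha a_2)/(1+\delta+\alpha a_1)}$. The previously stated bound is the zero-inertia limit of the true one, and for $n\ge2$ it fails in every such inertia range. We also construct damping networks that, for large $\alpha$, amplify a constant load at a fixed set point by nearly the square root of the inertia condition number.

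**Index Terms**—deep neural networks, backstepping control, trajectory tracking, performance limits, Lagrangian systems.

## I. Introduction

Structured neural controllers obtain stability from their architecture, so that training can be devoted to performance [1], [2]. The neural backstepping (NBS) controller of Qian et al. [1] applies this idea to trajectory tracking. It is related to the passivity-based law of Slotine and Li [3], with the gains replaced by an input convex potential $\Phi$ [4] and a learned damping matrix $D$.

Theorems 2 and 3 of [1] also state a performance guarantee. If $\nabla^2\Phi(0)\ge\alpha I$, $D\ge\frac12I$ and the disturbance satisfies $\|\tau\|^2\le d$, the ultimate error is said to be at most $\sqrt{d/2}/\alpha$ on any plant. The argument shows that a Lyapunov function decreases when the position error is large. However, energy stored in the velocity error can raise the position error while the Lyapunov function decreases. This leaves open what the best valid bound is, and whether training can lower it.

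Existing analyses mainly give sufficient bounds. Lyapunov estimates [5] are used for passivity-based controllers in [6] and for neural port-Hamiltonian models in [7]. For an NBS loop with $\alpha$-strongly convex $\Phi$, $D\ge\delta I$ and $\alpha a_2\ge\delta$, the usual sublevel-set argument gives $\delta^{-1}\sqrt{a_2d/\alpha}$. Our results show that this is too large by a factor of order $\sqrt{1+\delta+\alpha a_1}$. Peak errors under PD control are estimated in [8], prescribed ultimate bounds are enforced by additional robust feedback in [9], and $L_2$ attenuation is studied in [10]. We know of no earlier exact ultimate bound for this class, and of no matching lower bound valid for all weights.

In this paper, we obtain both, assuming a known model and allowing arbitrarily fast references. The lower bound needs $n\ge2$. The worst disturbance stores energy while the inertia is large, and the motion releases it as the inertia falls. The upper bound follows from a multiplier argument in the spirit of Mangasarian's sufficiency theorem [11]. The lower bound uses the known link between Coriolis matrices and parallel transport, for which we refer to Wensing and Slotine [12], together with classical relaxation [13].

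This paper is organized as follows. Section II fixes the setting. Section III proves the exact bound. Section IV treats constant loads at a set point. Section V applies the results to the two-link arm of [1], and Section VI concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm and $e_1$ is the first coordinate vector. The extreme eigenvalues of a symmetric matrix are $\lambda_{\min}$ and $\lambda_{\max}$. Differential relations hold almost everywhere.

## II. Preliminaries

### A. Euler-Lagrange Equation

We consider

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)=u+\tau,\qquad q\in\mathbb R^n,\tag{1}$$

where $M$ is smooth and $C_{ij}=\frac12\sum_k(\partial_kM_{ij}+\partial_jM_{ik}-\partial_iM_{jk})\dot q_k$. The first property below is assumed, and the second is standard.

**Property 1.** $a_1I\le M(q)\le a_2I$, where $0<a_1<a_2$. We write $\kappa=a_2/a_1$.

**Property 2.** $\dot M-2C$ is skew symmetric.

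### B. Neural Backstepping Controller

For a reference $q^d$, the controller of [1] is

$$\begin{aligned}&z_1=q-q^d,\qquad \phi=\dot q^d-\nabla\Phi(z_1),\qquad z_2=\dot q-\phi,\\&u=G+M\dot\phi+C\phi-\nabla\Phi(z_1)-D(z_2)z_2.\end{aligned}\tag{2}$$

Throughout, $\Phi$ is strongly convex with minimum $\Phi(0)=0$, $D$ is symmetric positive definite, and $\nabla\Phi$ and $D$ are locally Lipschitz.

In [1], $\Phi=\psi(z_1)+z_1^\top Sz_1$ for an input convex network $\psi$, and $D=T^\top T$ with $T$ lower triangular. Two tanh networks generate $T$. The diagonal outputs pass through a ReLU and are increased by a constant $m>0$.

For $\alpha,\delta>0$, the controller has *gains at least* $(\alpha,\delta)$ if

$$\Phi-\tfrac\alpha2\|\cdot\|^2\text{ is convex},\qquad D\ge\delta I.\tag{3}$$

It has *gains at most* $(\alpha,\delta)$ if

$$\|\nabla\Phi(z)\|\le\alpha\|z\|\text{ for all }z,\qquad D\le\delta I.\tag{4}$$

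The *linear gains* $\Phi=\frac\alpha2\|z_1\|^2$, $D=\delta I$ satisfy both conditions. They correspond to zero weights, $S=\frac\alpha2I$ and $m=\sqrt\delta$.

### C. Worst-Case Error

For a given plant and controller, let

$$\mathcal E=\sup\ \limsup_{t\to\infty}\|z_1(t)\|.$$

The supremum is over initial states, measurable disturbances with $\|\tau\|^2\le d$, where $d>0$, and references with bounded $q^d,\dot q^d,\ddot q^d$. These three bounds may depend on the reference.

Put $x=\alpha z_1/\sqrt d$, $v=z_2/\sqrt d$ and $\mu_i=\alpha a_i$. In the lemmas and proofs of Section III, we also replace $t,M,\Phi,\tau$ by $\alpha t,\ \alpha M,\ \alpha\Phi/d,\ \tau/\sqrt d$. With $g=\nabla_x\Phi$, the closed loop becomes

$$\dot x=v-g(x),\qquad M\dot v+C(q,\dot q)v=\tau-g(x)-D(v)v.\tag{5}$$

Here $\|\tau\|\le1$, $\mu_1I\le M\le\mu_2I$, and $\alpha$ is replaced by $1$ in (3) and (4).

## III. Main Results

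### A. Construction of the Bound

Let $y_e=1/(1+\delta)$ and

$$\delta_c=\min_{\lambda\ge1}\left(\lambda+\mu_2+\frac{\mu_2}\lambda\right).$$

Thus $\delta_c=1+2\mu_2$ if $\mu_2\le1$, and $\delta_c=\mu_2+2\sqrt{\mu_2}$ otherwise. Define

$$s_0=\begin{cases}1/\max\{\delta,\,2(\delta-\mu_2)\},&\delta<\delta_c,\\ y_e,&\delta\ge\delta_c,\end{cases}\qquad y_0=\sqrt{s_0-\delta s_0^2}.$$

We construct a $C^1$ function $y$ and a continuous mass $\mu$. With $s=\dot y+y$, they satisfy

$$\tfrac12\tfrac{d}{dt}(\mu s^2)=s(1-y-\delta s),\qquad (y,s,\mu)(0)=(y_0,s_0,\mu_2).\tag{6}$$

For constant $\mu$, this is the stable linear equation

$$\mu\ddot y+(\mu+\delta)\dot y+(1+\delta)y=1.\tag{7}$$

Put $\chi=(1+\delta)y^2-y-\delta\dot y^2$. The *extremal motion* has three arcs.

1. Follow (7) with $\mu=\mu_2$ until the first time $t_1\ge0$ at which $\chi=0$.
2. Follow $\delta\ddot y=(1+\delta)y-\frac12$, with $\mu$ given by (6), until the time $t_2$ at which $\mu=\mu_1$.
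3. Follow (7) with $\mu=\mu_1$ until the first time $t_3$ at which $\dot y=0$.

We define

$$\gamma=\gamma(\delta,\mu_1,\mu_2)=y(t_3).$$

By (6), the energy $U=y^2+\mu s^2$ satisfies $\frac12\dot U=s-\delta s^2-y^2$.

**Lemma 1.** *The three arcs end in finite time, $\dot y>0$ on $(0,t_3)$, and $\gamma>y_e$. There are continuous functions $p\ge0$ and $k\ge-1$ on $[0,t_3)$ such that*

$$p\dot y=\delta s^2-s+y^2,\tag{8}$$

$$1+p=2(\delta+k\mu)s,\qquad \dot p=p+2y+2k(p+y).\tag{9}$$

*On the three arcs, $k\le0$, $k=0$ and $k\ge0$, respectively. Moreover, $s\le s_0$ on the first arc, and $p\to\infty$ as $t\to t_3$.*

*Proof.* Where $\dot y>0$, define $p$ by (8) and $k$ by the first equation in (9). Substitution gives $2k\mu s\dot y=\chi$. Differentiating (8) gives

$$\dot p\,\dot y=(p+2y)\dot y-2k\mu s\dot s.$$

When $\mu$ is constant, $\mu s\dot s=-(p+y)\dot y$. On the second arc, $\dot\chi=0$ and hence $k=0$. The second equation in (9) follows in both cases.

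For later use, put $\lambda=1+p/y_e$. At $y=s=y_e$ and $\mu=\mu_2$, the equations (9) read

$$k=\frac{\lambda-\delta}{2\mu_2},\qquad\dot\lambda=R(\lambda):=\frac\lambda{\mu_2}\left(\lambda+\mu_2+\frac{\mu_2}\lambda-\delta\right).\tag{10}$$

*First arc.* If $\delta\ge\delta_c$, then $y_0=y_e$, $\dot y(0)=0$ and $t_1=0$. We set $k(0)=0$ and $p(0)=(\delta-1)y_e>0$.

Suppose that $\delta<\delta_c$. Since $\delta_c\le1+2\mu_2$, we have $s_0>y_e$, so $\dot y(0)>0$. Also $p(0)=0$ and $2\delta s_0>1$, so $k(0)<0$. Consider the maximal initial interval on which $\dot y>0$ and $\chi<0$.

There $\mu_2\ddot s+\delta\dot s=-\dot y<0$, and $\mu_2s_0\dot s(0)=-y_0\dot y(0)\le0$. Hence $s\le s_0$, and

$$1+k=\frac{p+1-2(\delta-\mu_2)s}{2\mu_2s}\ge\frac p{2\mu_2s}.$$

By (9), $\dot p\ge(1+2k+y/(\mu_2s))p$. Therefore $p\ge0$ and $k\ge-1$. Since $k<0$, we also have $p<2\delta s-1\le1$.

If the interval were infinite, $(y,s)$ would tend to $(y_e,y_e)$. The bounded function $\lambda\ge1$ would then satisfy $\dot\lambda=R(\lambda)+o(1)$. This is impossible because $R\ge(\delta_c-\delta)/\mu_2>0$.

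If $\dot y$ vanished at the finite endpoint, (8) would give $y=s=y_e$ there. This is impossible because a nonconstant solution of (7) cannot reach its equilibrium. Thus the arc ends with $\chi=0$ and $\dot y>0$, which imply $y>y_e$.

*Second arc.* Here $\delta\ddot y\ge\frac12$. For $t>t_1$ we therefore have $s>y>y_e$, and $s$ increases without bound. The right side of (6) is negative, so $\mu$ decreases strictly and reaches $\mu_1$ in finite time. The function $p=2\delta s-1$ increases.

*Third arc.* While $\dot y\ge0$, we have $\mu_1\ddot y\le1-(1+\delta)y(t_2)<0$. Thus $t_3$ is finite and $\chi$ increases from zero. Hence $k\ge0$, and $p$ increases by (9). Finally, (8) gives $p\dot y\to(1+\delta)\gamma^2-\gamma>0$, so $p\to\infty$. ∎

### B. Upper Bound

**Theorem 1.** *Consider (1) with Property 1 and any $n\ge1$. If the controller (2) has gains at least $(\alpha,\delta)$, then*

$$\mathcal E\le\gamma(\delta,\alpha a_1,\alpha a_2)\,\frac{\sqrt d}\alpha.$$

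*Proof.* Along a solution of (5), put $\tilde y=\|x\|$, $\tilde s=\|v\|$ and $\tilde U=2\Phi+v^\top Mv$. Strong convexity gives $x^\top g\ge\|x\|^2$ and $\|x\|^2\le2\Phi\le\|g\|^2$. With Property 2, we obtain

$$\dot{\tilde y}\le\tilde s-\tilde y,\qquad\tfrac12\dot{\tilde U}\le\tilde s-\delta\tilde s^2-\|g\|^2,$$

$$\tilde y^2+\mu_1\tilde s^2\le\tilde U\le\|g\|^2+\mu_2\tilde s^2.$$

Consequently,

$$\tfrac12\dot{\tilde U}\le\tilde s-(\delta+k\mu)\tilde s^2-(1+k)\tilde y^2+k\tilde U\tag{11}$$

in each of three cases: $\mu=\mu_2$ and $-1\le k\le0$; $k=0$; or $\mu=\mu_1$ and $k\ge0$. Taking a small constant $k<0$ shows that $\tilde U$ is bounded, so solutions exist for all positive times.

We compare the solution with the extremal motion. For a time shift $\theta\ge0$, let

$$\Delta_\theta(t)=\tfrac12\big(\tilde U(\theta+t)-U(t)\big)+p(t)\big(\tilde y(\theta+t)-y(t)\big).$$

The extremal motion satisfies (11) with equality. Subtracting and using (9) gives

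$$\dot\Delta_\theta\le2k\Delta_\theta-(\delta+k\mu)(\tilde s-s)^2-(1+k)(\tilde y-y)^2\le2k\Delta_\theta,\tag{12}$$

since $\delta+k\mu=(1+p)/(2s)>0$. We claim that $\limsup_{\theta\to\infty}\Delta_\theta(0)\le0$.

Suppose that $\delta<\delta_c$, and put $k_0=k(0)<0$. Then $p(0)=0$ and $\delta+k_0\mu_2=1/(2s_0)$. By the choice of $s_0$, either $y_0=0$ or $k_0=-1$. The equality $\dot U(0)=0$ therefore reads $s_0/2=-k_0U(0)$. Maximizing (11) over $\tilde s$, with $k=k_0$ and $\mu=\mu_2$, gives

$$\tfrac12\dot{\tilde U}\le k_0\big(\tilde U-U(0)\big).$$

This proves the claim in the first case.

Suppose that $\delta\ge\delta_c$. Extend the extremal motion to $t<0$ by $y=s=y_e$ and $\mu=\mu_2$. Extend $p=(\lambda-1)y_e$ and $k$ by solving (10) backward from $\lambda(0)=\delta$. The quadratic $R$ is positive on $[\delta,\infty)$ and is nonpositive somewhere in $[1,\infty)$. Its largest zero $\lambda_+$ thus lies in $[1,\delta)$.

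As $t\to-\infty$, $\lambda$ decreases to $\lambda_+$, and $k$ decreases from zero to $-\frac12(1+1/\lambda_+)\ge-1$. Hence $p\ge0$, and (12) also holds on $[-\theta,0]$. It gives

$$\Delta_\theta(0)\le\Delta_\theta(-\theta)\exp\Big(2\int_{-\theta}^0k\,dt\Big).$$

The first factor is bounded and the second tends to zero. This proves the claim in the second case.

By (12), $\limsup_{\theta\to\infty}\Delta_\theta(t)\le0$ for each $t\in[0,t_3)$. Since $\tilde U\ge0$, for $t$ near $t_3$ we obtain

$$\limsup_{\theta\to\infty}\tilde y(\theta)\le y(t)+\frac{U(t)}{2p(t)}.$$

The right side tends to $\gamma$ as $t\to t_3$. ∎

### C. Lower Bound for All Network Weights

In this subsection, $a_1$ and $a_2$ are the best constants in Property 1. Along a path $q$, the equation $M\dot v+Cv=0$ is parallel transport for the metric $M$ [12]. It preserves $v^\top Mv$ and does not depend on the parametrization of the path. Let

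$$\mathcal N=\{\nu:\ \nu^\top M(q)\nu=1\text{ for some }q\}.$$

We call the plant *steerable* if, from any $q$, any $v$ with $v^\top M(q)v=1$ can be transported to any $\nu\in\mathcal N$ along some piecewise smooth path.

Our main example is, for $n\ge2$,

$$M_\star(q)=a(q_1)I,\qquad a(q_1)=\frac{a_1+a_2}2+\frac{a_2-a_1}2\sin q_1.\tag{13}$$

Here $C=\frac12a'(q_1)(\dot q_1I+\dot qe_1^\top-e_1\dot q^\top)$. Motion along $e_1$ only rescales $v$. At $q_1=0$, motion along $e\perp e_1$ rotates $v$ in the plane of $e_1$ and $e$ at a constant nonzero rate. Two such rotations produce any direction, so $M_\star$ is steerable. After normalization, $\mathcal N=\{\mu_2^{-1/2}\le\|\nu\|\le\mu_1^{-1/2}\}$.

Every plant with $n=2$ whose Gaussian curvature is not identically zero is also steerable. Indeed, transport around a small loop is a rotation by the enclosed total curvature [14], and repeated loops produce every rotation.

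Setting $v=w\nu$ and $\tau=\nu/\|\nu\|$, where $w^2=v^\top Mv$, leads to the auxiliary system

$$\dot x=w\nu-g(x),\qquad\dot w=\|\nu\|-\nu^\top g(x)-w\,\nu^\top D(w\nu)\nu.\tag{14}$$

Its control $\nu(t)$ is measurable, with values in a compact subset of $\mathcal N$. A *relaxed trajectory* uses a time-dependent convex combination of the right sides at $\nu(t)$ and $-\nu(t)$.

We use the relaxation theorem [13] in the following form. For a locally Lipschitz system with a compact control set, each solution of the convexified system on a compact interval is a uniform limit of solutions with piecewise constant controls and the same initial state.

**Lemma 2.** *Let the plant be steerable and let (4) hold. Suppose that a relaxed trajectory starts at $(0,w_0)$ with $0<w_0<\sqrt{\mu_2}/\delta$, and has $w>0$ on $[0,t_f]$. Then $\mathcal E\ge\|x(t_f)\|\sqrt d/\alpha$, even if only zero initial errors are allowed.*

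*Proof.* We may treat $q(t)$ as a free input in (5). After solving for the errors, we define $q^d=q-z_1$, and $q$ is then the closed-loop response to this reference.

*Charging.* Starting from zero error, hold $q$ fixed and apply a short constant disturbance. This produces an arbitrarily small state $(x,w)$ with $w>0$. Choose $\nu_0\in\mathcal N$ with $\delta\|\nu_0\|w_0<1$. Equal weights on $\pm\nu_0$ in (14) give

$$\dot x=-g(x),\qquad\dot w\ge\|\nu_0\|-\delta\|\nu_0\|^2w.$$

Thus $w$ reaches $w_0$ while $\|x\|$ does not increase. Continue with the given relaxed control. By continuous dependence and relaxation, we obtain a trajectory of (14) with piecewise constant control that ends arbitrarily near $x(t_f)$. Along it, $w$ has a positive minimum.

*Realization.* Since $C$ is linear in $\dot q$, traversing a fixed path in a time tending to zero transports $v$ and leaves $x$ unchanged in the limit. Steerability thus provides ideal instantaneous resets $v\mapsto w\nu$.

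Take a time grid of mesh $h$ containing the switching times, and reset at each grid point. Between resets, hold $q$ fixed and apply $\tau=\nu/\|\nu\|$. Property 1 gives $v-w\nu=O(h)$, and Property 2 gives

$$\dot w=(v/w)^\top\big(\tau-g(x)-D(v)v\big).$$

Near the target trajectory, $(x,w)$ therefore solves (14) up to $O(h)$. Gronwall's inequality gives uniform convergence as $h\to0$.

Fix a small $h$, and replace the finitely many resets by sufficiently fast smooth traversals that stop at corners and endpoints. For any $\varepsilon>0$, this yields inputs $(q,\tau)$ that take zero error to $\|x\|>\|x(t_f)\|-\varepsilon$.

*Repetition.* By continuity, the same inputs do this for all initial errors in some set $\{\tilde U\le c\}$ with $c>0$. Now set $\tau=0$, return $q$ smoothly to its starting point, and wait. Since $\frac12\dot{\tilde U}=-\|g\|^2-v^\top Dv$, one finite waiting time returns all these errors to $\{\tilde U\le c\}$.

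Repeat the inputs periodically. The errors are bounded, $q$ is smooth and periodic, and $g$ is locally Lipschitz. Hence $q^d,\dot q^d,\ddot q^d$ are bounded. ∎

The next lemma reduces the lower bound on $M_\star$ to scalar inequalities that do not involve the networks.

**Lemma 3.** *Consider the plant (13) and assume (4). Let $\mu:[0,t_f]\to[\mu_1,\mu_2]$, $\sigma>0$ and $\eta$ be continuous and piecewise $C^1$. Suppose that $\eta(0)=0$, $\dot\eta\ge0$, $\mu(0)\sigma(0)^2<\mu_2/\delta^2$, and*

$$\dot\eta+\eta\le\sigma,\qquad\tfrac12\tfrac d{dt}(\mu\sigma^2)\le\sigma-\delta\sigma^2-\eta(\dot\eta+\eta).\tag{15}$$

*Then $\mathcal E\ge\eta(t_f)\sqrt d/\alpha$.*

*Proof.* Put $\xi=\dot\eta e_1+g(\eta e_1)$. By (4),

$$\|\xi\|\le\dot\eta+\eta\le\sigma,\qquad\xi^\top g(\eta e_1)\le\eta(\dot\eta+\eta).$$

Let $\nu$ have length $\mu^{-1/2}$ and direction $\xi$, using direction $e_1$ when $\xi=0$. Put $\hat s=w/\sqrt\mu$, and give $\pm\nu$ the weights $\frac12(1\pm\min\{1,\|\xi\|/\hat s\})$. Solve the resulting scalar equation for $w$ along $x=\eta e_1$, starting with $\hat s(0)=\sigma(0)$.

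This equation is locally Lipschitz in $w>0$. Whenever $\hat s\ge\sigma$, its right side satisfies

$$w\dot w\ge\hat s-\delta\hat s^2-\eta(\dot\eta+\eta).$$

By (15), $\sqrt\mu\,\sigma$ is a subsolution, so $\hat s\ge\sigma$ throughout. The weighted mean of $\pm w\nu$ is then $\xi$. Hence $x=\eta e_1$ solves the relaxed equation for $x$, and Lemma 2 applies. ∎

**Theorem 2.** *Consider the plant (13) with $n\ge2$. If the controller (2) has gains at most $(\alpha,\delta)$, then*

$$\mathcal E\ge\gamma(\delta,\alpha a_1,\alpha a_2)\,\frac{\sqrt d}\alpha,$$

*even if only zero initial errors are allowed.*

*Proof.* Fix $c\in(0,1)$. First keep $\mu=\mu_2$ and $\sigma=cs_0$, and raise $\eta$ from $0$ to $c^2y_0$. The initial condition of Lemma 3 holds because $s_0\le1/\delta$. Throughout this stage,

$$\eta<\sigma,\qquad\sigma-\delta\sigma^2>c^2y_0^2\ge\eta^2.$$

Thus (15) holds if $\eta$ rises slowly enough.

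Next take $\eta=c^2y$, $\sigma=cs$ and $\mu$ from the extremal motion. Then $\dot\eta+\eta=c^2s\le\sigma$. By (6),

$$\tfrac12\tfrac d{dt}(\mu\sigma^2)=c^2(s-\delta s^2-ys)\le cs-\delta c^2s^2-c^4ys,$$

which is the second inequality in (15). Lemma 3 gives $\mathcal E\ge c^2\gamma\sqrt d/\alpha$. Let $c\to1$. ∎

For $n\ge2$, let $\sup_M$ range over the plants with Property 1. Theorems 1 and 2 give

$$\boxed{\ \max_{\text{gains at least }(\alpha,\delta)}\ \sup_M\mathcal E\;=\;\gamma\,\frac{\sqrt d}\alpha\;=\;\min_{\text{gains at most }(\alpha,\delta)}\ \sup_M\mathcal E\ }$$

and linear gains attain both extrema. Training can therefore lower this worst case only by exceeding a gain limit.

For large $\alpha$, the obstruction appears on every steerable plant.

**Theorem 3.** *Consider a steerable plant, with the best constants $a_1,a_2$ in Property 1. If the controller (2) has gains at most $(\alpha,\delta)$, then*

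$$\mathcal E\ge\frac{\sqrt{\kappa d}}{\alpha\delta}\left(1-\sqrt{\frac{2(1+\delta)}{\alpha a_1}}\right).$$

*Proof.* We may assume that $\beta=\sqrt{2(1+\delta)/\mu_1}<1$. Use a constant control $\nu$ in (14), and put $\mu=\|\nu\|^{-2}\ge\mu_1$, $e=\nu/\|\nu\|$ and $\hat s=w\|\nu\|$. We can choose $\nu$ and $w_0<\sqrt{\mu_2}/\delta$ so that $b=\hat s(0)$ is arbitrarily close to $\sqrt\kappa/\delta$.

While $\|x\|\le b(1-\beta)$ and $\hat s>0$, we have $\mu\dot{\hat s}\ge-b-\delta\hat s$. For $t\le2/\beta$, comparison then gives

$$\hat s\ge b(1-\beta^2t/2)>0,\qquad\tfrac d{dt}e^\top x\ge b(\beta-\beta^2t/2).$$

The last expression has integral $b$ over $[0,2/\beta]$. Hence $\|x\|$ reaches $b(1-\beta)$ while $w>0$, and Lemma 2 applies. ∎

### D. Explicit Estimates

Define

$$F=\frac1\delta\sqrt{\frac{\delta+\mu_2}{1+\delta+\mu_1}},\qquad\gamma_0=\begin{cases}1/(2\sqrt\delta),&\delta\le1,\\1/(1+\delta),&\delta\ge1.\end{cases}$$

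**Theorem 4.** *For all $\delta>0$ and $0<\mu_1<\mu_2$, the following hold.*

1. *$\gamma>\gamma_0$, and $\gamma\to\gamma_0$ as $\mu_2\to0$ with $\delta$ fixed.*
2. *$\frac14F\le\gamma\le\frac98F$.*
3. *$\gamma(\delta,\alpha a_1,\alpha a_2)\to\sqrt\kappa/\delta$ as $\alpha\to\infty$.*

*Proof.* 1) For $\delta\ge1$, the strict inequality is in Lemma 1. Let $\delta<1$. On the second arc, substituting $s=(1+p)/(2\delta)$ in (8) gives

$$y^2+py=(1+p)^2\gamma_0^2\ge\gamma_0^2+p\gamma_0,$$

because $2\gamma_0\ge1$. Thus $y\ge\gamma_0$ there, and $\gamma>\gamma_0$.

Since $\dot U=-2p\dot y\le0$, we have $\gamma^2\le U(0)=s_0-\delta s_0^2+\mu_2s_0^2$. As $\mu_2\to0$, $s_0$ tends to $1/(2\delta)$ if $\delta\le1$, and to $y_e$ otherwise. In both cases $U(0)\to\gamma_0^2$.

2) We have $\frac d{dt}(U+\delta y^2)=2(\delta y-p)\dot y$. The inequality $y\ge1/\delta$ can hold only on the last two arcs, where it implies $p\ge2\delta s-1\ge\delta y$. The total increase of $U+\delta y^2$ is therefore at most $\int_0^{1/\delta}2\delta y\,dy=1/\delta$. Also $U(0)\le1/(4\delta)+\mu_2/\delta^2$ and $U(t_3)=(1+\mu_1)\gamma^2$. Hence

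$$\gamma^2\le\frac{\mu_2+5\delta/4}{\delta^2(1+\delta+\mu_1)},\tag{16}$$

which gives the upper estimate.

For the lower estimate, note that $1/(\delta(1+\delta))\le4\gamma_0^2\le4\gamma^2$. If $\mu_2<\delta$, this gives $F^2\le8\gamma^2$.

Otherwise, take $\mu=\max\{\mu_1,\delta\}$ and $c\in(0,1)$. Solve

$$\mu\ddot\eta+(\mu+\delta)\dot\eta+(1+\delta)\eta=0,\qquad\eta(0)=0,\qquad\sqrt\mu\,\dot\eta(0)=c\sqrt{\mu_2}/\delta,$$

up to the first zero $t_f$ of $\dot\eta$. With $\sigma=\dot\eta+\eta$, the hypotheses of Lemma 3 hold. That lemma and Theorem 1, applied to linear gains, give $\eta(t_f)\le\gamma$.

The quantity $r=\sqrt{\mu\dot\eta^2+(1+\delta)\eta^2}$ satisfies $\dot r=-(\mu+\delta)\dot\eta^2/r\ge-2\sqrt\mu\,\dot\eta$. Integrating gives

$$c\sqrt{\mu_2}/\delta\le\big(\sqrt{1+\delta}+2\sqrt\mu\big)\eta(t_f)\le3\gamma\sqrt{1+\delta+\mu_1}.$$

Letting $c\to1$, we obtain $F^2\le4\gamma^2+9\gamma^2<16\gamma^2$.

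3) The upper limit follows from (16). The lower limit follows from Theorems 1 and 3, applied to $M_\star$ with linear gains. ∎

At $\delta=\frac12$ we have $\gamma_0=1/\sqrt2$, so the bound stated in [1] is exactly the zero-inertia limit. Linear gains satisfy the hypotheses of Theorems 2 and 3 of [1]. On $M_\star$ they violate both conclusions, for every $\alpha>0$ and every $0<a_1<a_2$.

For $n\ge2$, no other choice of weights gives a bound that is independent of the inertia. Each controller of [1] has globally Lipschitz $\nabla\Phi$ and bounded $D$, so it satisfies (4) for some $(\alpha,\delta)$. Its error on $M_\star$ then tends to infinity with $a_2$.

For fixed $\delta$, the exact bound has three regimes.

| Range of $\alpha$ | Order of the worst-case error |
|---|---|
| $\alpha\le1/a_2$ | $\sqrt d/\alpha$ |
| $1/a_2\le\alpha\le1/a_1$ | $\sqrt{a_2d/\alpha}$ |
| $\alpha\ge1/a_1$ | $\sqrt{\kappa d}/\alpha$ |

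## IV. Constant Loads at a Set Point

The references in Section III-C may be very fast. We now show that a damping network can itself move energy from a heavy direction to a light one, with a constant reference and a constant disturbance.

**Theorem 5.** *Consider (1) with $n\ge2$ and a constant reference $q^d$. Let $\kappa_0$ be the condition number of $M_0=M(q^d)$. Let $\tau$ be a constant eigenvector of $M_0$ for its largest eigenvalue, with $\|\tau\|^2=d$. For any $\delta,\varepsilon>0$, there is a damping network with $D\ge\delta I$ everywhere and the following property. For $\Phi=\frac\alpha2\|z_1\|^2$ and all sufficiently large $\alpha$, the solution with zero initial error satisfies*

$$\limsup_{t\to\infty}\|z_1\|\ge(1-\varepsilon)\frac{\sqrt{\kappa_0d}}{\alpha(1+\delta)}.$$

*The network has $m=\sqrt\delta$, two sufficiently wide tanh hidden layers, and affine output layers.*

*Proof.* We use the original time and inertia. Put $v=z_2/\sqrt d$ and $e=\dot q/\sqrt d=v-\alpha z_1/\sqrt d$, and normalize $\tau$ to unit length. Then

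$$M(q)\dot v=\tau-v-D(v)v+e-\sqrt d\,C(q,e)v,\qquad\dot e=-\alpha e+\dot v,$$

where $q=q^d+\sqrt d(v-e)/\alpha$. While $v$ stays in a fixed ball and $\|e\|\le1$, $\dot v$ is bounded uniformly in $\alpha\ge1$. Since $e(0)=0$, it follows that $e=O(1/\alpha)$. In that ball, $v$ therefore solves

$$M_0\dot v=\tau-v-D(v)v\tag{17}$$

up to an error $O(1/\alpha)$, uniformly in time.

*A closed curve.* Fix $\delta'$ slightly above $\delta$, and put $P(v)=\tau^\top v-(1+\delta')\|v\|^2$. Choose an orthonormal eigenbasis of $M_0$ whose first vector is $\tau$ and whose second belongs to $\lambda_{\min}$. Write $M_0^{1/2}v=(r\cos\vartheta,r\sin\vartheta,\zeta)$.

Fix $r_0$ slightly below $\sqrt{\lambda_{\max}}/(1+\delta')$. For small $\vartheta_0>0$, we have $P>0$ near the arc $r=r_0$, $\zeta=0$, $|\vartheta|\le3\vartheta_0$. Choose a smooth $2\pi$-periodic function $\rho$, uniformly close to $r_0$, with $\rho=r_0$ for $|\vartheta|\le\vartheta_0$ and $\rho'<0$ for $2\vartheta_0\le|\vartheta|\le\pi$.

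There is a smooth periodic $\Omega>0$ such that

$$\rho\rho'\Omega<P\quad\text{on the curve }r=\rho(\vartheta),\ \zeta=0.$$

Indeed, every small constant $\Omega_0>0$ works for $|\vartheta|\le3\vartheta_0$, and every large constant works for $2\vartheta_0\le|\vartheta|\le\pi$. We interpolate between them on the overlap.

*The damping.* Put $\xi=(r-\rho(\vartheta),\zeta)$. Near the curve, let $f$ be the vector field $\dot\vartheta=\Omega$, $\dot\xi=-\xi$. Define

$$f_0=M_0^{-1}\big(\tau-(1+\delta')v\big),\qquad b=M_0(f_0-f).$$

On the curve, $v^\top b=P-\rho\rho'\Omega>0$. Hence $v^\top b>0$ on a tube $\|\xi\|\le3h$. Take a smooth cutoff $\varphi\in[0,1]$ that is supported inside this tube and equals one for $\|\xi\|\le2h$. Following the symmetric rank-one secant formula, set

$$D_0(v)=\delta'I+\varphi\,\frac{bb^\top}{v^\top b}\ \ge\ \delta'I.$$

With $D=D_0$, equation (17) becomes $\dot v=(1-\varphi)f_0+\varphi f$.

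*The trajectory.* The solution from zero stays in the plane $\zeta=0$ and runs along the axis of $\tau$ to $r=r_0-3h$. For small $h$, both fields give $\dot r\ge h/2$ in the sector $|\vartheta|\le\vartheta_0$, $h/2\le r_0-r\le3h$. The solution thus leaves this sector within five time units.

Meanwhile $|\dot\vartheta|\le\Omega_0+L|\vartheta|$, where $L$ is independent of $\Omega_0$ and $h$, because $f_0$ is tangent to the axis. We choose $\Omega_0$, before $h$, so that $5e^{5L}\Omega_0<\vartheta_0$. The solution then enters $\|\xi\|<h$.

The field points strictly inward on $\|\xi\|=h$, and $\dot\vartheta\ge\min\Omega>0$ inside. Entry, trapping and rotation all persist under uniformly small perturbations of (17). Thus $\vartheta\equiv\pi/2\pmod{2\pi}$ at arbitrarily late times, and at those times

$$\|v\|\ge(\min\rho-h)/\sqrt{\lambda_{\min}}.$$

Our choices make the right side arbitrarily close to $\sqrt{\kappa_0}/(1+\delta)$. Also $\alpha z_1/\sqrt d=v+O(1/\alpha)$.

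*The network.* Factor $D_0=T_0^\top T_0$ with $T_0$ lower triangular and positive on the diagonal. Then $T_0$ is continuous and is constant outside a compact set. Its diagonal entries are its eigenvalues, so they are at least $\sqrt{\delta'}>m$.

Let the first hidden layer compute $\tanh v$ coordinatewise. In these variables, $T_0$ extends continuously to $[-1,1]^n$. One tanh layer with an affine output approximates any continuous function uniformly on a cube [15]. Applying this to $T_0-mI$ gives a network $D$ that is uniformly close to $D_0$ on all of $\mathbb R^n$. For a close enough approximation, $D\ge\delta I$ and the preceding conclusions hold. ∎

The constant in Theorem 5 is optimal for its setting. For any fixed $D\ge\delta I$, the same reduction gives

$$\tfrac12\tfrac d{dt}v^\top M_0v\le(1+O(1/\alpha))\|v\|-(1+\delta)\|v\|^2.$$

From zero error, this implies $\|v\|\le(1+O(1/\alpha))\sqrt{\kappa_0}/(1+\delta)$.

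For comparison, with constant inertia and linear gains, $\|z_1\|$ tends to $\sqrt d/(\alpha(1+\delta))$. The factor $\sqrt{\kappa_0}$ is thus caused by the dependence of $D$ on $z_2$.

## V. Two-Link Planar Robot Arm

The arm simulated in [1] has

$$M=\begin{pmatrix}3+2c&1+c\\1+c&1\end{pmatrix},\qquad c=\cos q_2.$$

Its eigenvalues are $2+c\pm\sqrt2(1+c)$. Both extremes occur at $q_2=0$, and they give $a_1=3-2\sqrt2$ and $a_2=\sqrt\kappa=3+2\sqrt2$.

Completing the square writes the metric as $A\,d\vartheta^2+d\ell^2$, where $A=3+2\cos q_2$ and $\ell$ depends only on $q_2$. The curvature is $-(\sqrt A)_{\ell\ell}/\sqrt A$. It is not identically zero, because $\sqrt A$ is a nonconstant periodic function of $\ell$. Hence the arm is steerable.

Take $\delta=\frac12$. For every controller with gains at most $(\alpha,\frac12)$, Theorem 3 gives

$$\frac{\alpha\mathcal E}{\sqrt d}\ge(6+4\sqrt2)\left(1-\sqrt{\frac{9+6\sqrt2}\alpha}\right).$$

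This exceeds the value $1/\sqrt2$ stated in [1] for all $\alpha\ge20$. For linear gains, Theorems 1, 3 and 4 give the exact limit

$$\lim_{\alpha\to\infty}\frac{\alpha\mathcal E}{\sqrt d}=6+4\sqrt2\approx11.66,$$

which is more than sixteen times that value.

At a set point with $q_2^d=0$, Theorem 5 applies with $\sqrt{\kappa_0}/(1+\delta)\approx3.89$. For suitable weights and large $\alpha$, a constant load therefore produces more than five times the stated error.

## VI. Conclusions

We determined the worst-case ultimate tracking error of the NBS controller with a known model, for $n\ge2$, every inertia range $0<a_1<a_2$, and all positive gain levels. The same number is an upper bound for all networks above those gain levels and a lower bound for all networks below them. In particular, linear gains are minimax optimal within this architecture under the gain limits (4). The exact lower bound relies on references of unrestricted speed, although suitable damping networks cause a related amplification at a fixed set point. The exact value under a prescribed reference speed or torque limit remains open.
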